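\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gCov}{\mathrm{gCov}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{How Much Categorical Gini Correlation Can Interactions Create?\\ Sharp Bounds with Applications to Added-Value Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how large the categorical Gini correlation (CGC) of a group of predictors can be when its members, or its small subgroups, are independent of the class label. Such a group may classify without error, yet its CGC is always below $1-1/\sqrt2$. The exact ceiling is found for every choice of class probabilities, and it equals $3-2\sqrt2$ for two balanced classes. For a group of $m$ predictors, the ceiling is still approached when every $r$ of them are jointly independent of the label, provided that $r=o(\sqrt m)$. For $r$ beyond order $\sqrt m$, the largest possible CGC is $\exp\{-\Theta(r^2/m)\}$. The sharp range of the added-value contrast of Hewage and Sang \cite{HS} is also obtained when the added group has zero CGC. The bounds require only a finite first moment and allow arbitrary dependence among the predictors.
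\end{abstract}

\section{Introduction}

In many classification problems the predictors come in groups, such as the genes of a pathway or the channels of a sensor. One reason for scoring a group as a whole is that its members may carry information jointly that none of them carries alone. It is therefore useful to know how much of a group's score can be due to such interactions.

We study this question for the categorical Gini correlation (CGC) of Dang \emph{et al}.~\cite{Dang}. Let the response $Z$ take the values $L_1,\dots,L_K$ with probabilities $p_1,\dots,p_K$, and let $V$ be a numerical random vector. Write $\Delta(V)=\E\|V-V'\|$ for its Gini mean difference (GMD), where $V'$ is an independent copy of $V$. Let $\Delta_k(V)$ be the GMD of $V$ given $Z=L_k$, and put $\bar\Delta(V)=\sum_kp_k\Delta_k(V)$. The categorical Gini covariance and correlation are
\[
\gCov(V,Z)=\Delta(V)-\bar\Delta(V),\qquad \rho_g(V,Z)=1-\frac{\bar\Delta(V)}{\Delta(V)}.
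\]
The CGC lies in $[0,1]$ and vanishes exactly under independence. It has been used to screen groups of features \cite{SD}. Hewage and Sang \cite{HS} proposed to decide whether a group $Y$ adds information to a baseline $X$ by testing whether the contrast
\begin{equation}\label{contrast}
\rho_g(W,Z)-\rho_g(X,Z),\qquad W=(X,Y),
\end{equation}
is positive. In their simulations, appending inactive predictors gives no gain. A gain is nevertheless possible when $\rho_g(Y,Z)=0$: if $X$ and $Y$ are independent random signs and $Z=XY$, then each has zero CGC while the pair determines $Z$. We ask how much CGC can be created by joining predictors that have none, and how the answer depends on the order of the interaction.

The closest earlier work concerns the energy distance, to which $\gCov$ is proportional when $K=2$. Pinson and Tastu \cite{PT} found in Gaussian simulations that the related energy score responds weakly to changes of dependence. Bernard and M\"uller \cite{BM} bounded expected distances from above and below in terms of prescribed marginals. For uniform marginals their Corollary 8 yields $\rho_g\le1-\sqrt{2/3}$. For Bernoulli$(\theta)$ marginals, however, the ratio of their two bounds is $\sqrt{2\theta(1-\theta)}$, so they give no ceiling below one that is valid for all marginals. A second line of work \cite{CZ,ZS,YZ,Langmore} shows that in high dimension the energy distance is governed by low-order moments. Those results are asymptotic and rest on moment conditions together with weak dependence or a linear model. The bounds below hold in every dimension and need only a first moment.

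From a methodological point of view, our treatment of higher-order interactions builds on approximate inclusion--exclusion \cite{LN,KLS,BCWZ}. That theory shows that the probability of a union of $m$ events is determined, up to an error $\exp\{-\Theta(r^2/m)\}$, by the intersections of at most $r$ events. Its dual form is known as bounded indistinguishability \cite{BIVW}. We transfer it to Euclidean distances, and we construct distributions that approach the exact CGC ceiling throughout the range $r=o(\sqrt m)$. The contributions are:
\begin{itemize}
\item A sharp, dimension-free bound on the CGC of a group in terms of the Kolmogorov distances of its members, which gives the exact ceiling for pure interactions.
\item A threshold at interaction order $\sqrt m$, below which the ceiling is approached and above which the CGC decays exponentially in $r^2/m$.
\item The sharp range of (\ref{contrast}), for each value of $\rho_g(X,Z)$, when $\rho_g(Y,Z)=0$.
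\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean norm and $p_*=\min_kp_k$. A group is written $V=(V_1,\dots,V_m)$ with $V_j\in\R^{d_j}$, so that a member may itself be a vector. For $S\subseteq\{1,\dots,m\}$ we put $V_S=(V_j)_{j\in S}$. The positive and negative parts of $x$ are $x^+$ and $x^-$.

Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives extremal examples and numerical values of the bounds. Section~\ref{sec:conclusion} discusses what remains open, and the proofs are collected in the Appendix.

\section{Categorical Gini correlation created by interactions}\label{sec:main}

We use the following conditions, in which $r\ge1$ is an integer.
\begin{description}
\item \textbf{C}1. $\E\|V\|<\infty$, and $V$ is not almost surely constant;
\item \textbf{C}2. $K\ge2$ and $p_*>0$;
\item \textbf{C}3$(r)$. $V_S$ is independent of $Z$ whenever $|S|\le r$.
\end{description}
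Conditions \textbf{C}1 and \textbf{C}2 only ensure that the problem is well defined. Condition \textbf{C}3$(r)$ says that every subgroup with at most $r$ members has zero Gini covariance with $Z$. Any association is then due to interactions of order greater than $r$.

\subsection{A Dimension-Free Ceiling}

We measure the strongest individual effect by
\[
\kappa=\max_{j,k,l}\ \sup_H\big|P(V_j\in H\mid Z=L_k)-P(V_j\in H\mid Z=L_l)\big|,
\]
where $H$ ranges over the half-spaces of $\R^{d_j}$. For scalar predictors this is the largest Kolmogorov distance between two classes, the index on which the Kolmogorov filter \cite{MZ} is based. Condition \textbf{C}3$(1)$ is equivalent to $\kappa=0$. Define
\[
\gamma(p)=1-\frac1{p+\sqrt2\,(1-p)}.
\]

\begin{theorem}\label{thm:ceiling}
Under conditions \textbf{C}1--\textbf{C}2, if $\kappa<1$, then $\rho_g(V,Z)<1$ and
\begin{equation}\label{ceiling}
\frac1{1-\rho_g(V,Z)}\le p_*+\frac{\sqrt2\,(1-p_*)}{1-\kappa}.
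\end{equation}
In particular, under \textbf{C}3$(1)$,
\[
\rho_g(V,Z)\le\gamma(p_*)<1-\frac1{\sqrt2}.
\]
Equality in (\ref{ceiling}) is attained with $\kappa=1/m$ for every $m\ge2$ and all class probabilities. It is attained with $\kappa=0$ when the classes are balanced and $m\ge K$ is a power of two.
\end{theorem}

Theorem~\ref{thm:threshold} below shows that $\gamma(p_*)$ is also the exact supremum for unbalanced classes. For two balanced classes, $\gamma(1/2)=3-2\sqrt2$ is the CGC of the example $Z=XY$. Thus no pure interaction among any number of predictors exceeds that of two random signs. Read in the other direction, the theorem says that a large group CGC forces a large individual effect.

\begin{corollary}\label{cor:stump}
Let $V\in\R^m$ satisfy \textbf{C}1, let $K=2$ with $p_1=p_2$, and put $\rho=\rho_g(V,Z)$. In every orthonormal coordinate system, the smallest error rate among the rules that threshold a single coordinate is at most
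\[
\frac{1-\rho}{\sqrt2\,(1+\rho)}.
\]
\end{corollary}

For example, $\rho=0.5$ guarantees a one-variable rule with error below $0.236$, however large $m$ is.

\begin{remark}\label{rem:alpha}
The proof covers any distance $\phi(\|v-v'\|)$ with $\phi$ concave, nondecreasing and $\phi(0)=0$; see Lemma~\ref{lem:cross}. For the CGC with exponent $\alpha\in(0,1]$ \cite{Dang}, (\ref{ceiling}) holds with $2^{1-\alpha/2}$ in place of $\sqrt2$, and the same examples give equality. For general $\phi$ it holds with $2$ in place of $\sqrt2$. Hence the Gaussian kernel CGC of \cite{Zhang} is below $1/2$ under \textbf{C}3$(1)$, at every bandwidth.
\end{remark}

\subsection{Interactions of Higher Order}

For $1\le r<m$, let
\begin{equation}\label{omega}
\omega=\omega(m,r)=\binom{2m}{m+r+1}\Big/\binom{2m}{m},\qquad\text{so that}\qquad \sqrt\omega\le\exp\Big\{-\frac{(r+1)^2}{2m+1}\Big\}.
\end{equation}
The next result shows that the CGC of any group is essentially determined by its subgroups of size somewhat larger than $\sqrt m$.

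\begin{theorem}\label{thm:expansion}
There are real numbers $c_1,\dots,c_r$, depending only on $m$ and $r$, such that for all $v=(v_1,\dots,v_m)$,
\begin{equation}\label{expansion}
\Big|\,\|v\|-\sum_{1\le|S|\le r}c_{|S|}\|v_S\|\,\Big|\le\sqrt{\frac{\omega}{1-\omega}}\;\|v\|.
\end{equation}
Consequently, suppose that $(V,Z)$ and $(\tilde V,\tilde Z)$ satisfy \textbf{C}1--\textbf{C}2, and that $(V_S,Z)$ and $(\tilde V_S,\tilde Z)$ have the same distribution whenever $|S|\le r$. Then
\[
|\rho_g(V,Z)-\rho_g(\tilde V,\tilde Z)|\le4\sqrt\omega.
\]
\end{theorem}

Fix the class probabilities. Let $\Gamma(m,r)$ be the supremum of $\rho_g(V,Z)$ over all groups with $m$ members that satisfy \textbf{C}1 and \textbf{C}3$(r)$.

\begin{theorem}\label{thm:threshold}
Under condition \textbf{C}2, for all $1\le r<m$,
\begin{equation}\label{small}
\gamma(p_*)-\frac{15\,r}{p_*\sqrt m}\le\Gamma(m,r)\le\gamma(p_*)
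\end{equation}
and
\begin{equation}\label{large}
p_*\max\Big\{\frac{\omega}{3m^2},\ \frac{e^{-137r^2/m}}{576}\Big\}\le\Gamma(m,r)\le2\sqrt\omega.
\end{equation}
The lower bounds hold already for binary scalar predictors.
\end{theorem}

It follows that $\Gamma(m,r)\to\gamma(p_*)$ if $r/\sqrt m\to0$, and that $\Gamma(m,r)\to0$ if and only if $r/\sqrt m\to\infty$. In particular, requiring all pairs, all triples, or all subgroups of any fixed size to be independent of $Z$ does not lower the ceiling of Theorem~\ref{thm:ceiling}.

\subsection{The Added-Value Contrast}

We now return to (\ref{contrast}), with $X$ and $Y$ of arbitrary dimensions and no independence assumption on the baseline $X$. The bound is simplest on the scale $T(\rho)=(1+\rho)/(1-\rho)$.

\begin{theorem}\label{thm:added}
Assume \textbf{C}2, and let $X$ and $Y$ each satisfy \textbf{C}1. If $\rho_1=\rho_g(X,Z)<1$ and $\rho_g(Y,Z)=0$, then
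\begin{equation}\label{pyth}
T\big(\rho_g(W,Z)\big)^2\le T(\rho_1)^2+1.
\end{equation}
Hence, with $\tau=T(\rho_1)$,
\begin{equation}\label{range}
-\rho_1\le\rho_g(W,Z)-\rho_g(X,Z)\le A(\rho_1):=\frac2{\tau+1}-\frac2{\sqrt{\tau^2+1}+1}.
\end{equation}
For every $\rho_1\in[0,1)$, every value strictly between these limits occurs with scalar $X,Y$ and $K\le3$. Moreover, $A(\rho_1)\le\min\{3-2\sqrt2,\ (1-\rho_1)^3/4\}$.
\end{theorem}

Thus a population contrast above $A(\rho_1)$ shows that $Y$ is associated with $Z$ by itself. Information carried only by interactions of high order within $Y$ contributes much less, as the following consequence of Theorem~\ref{thm:expansion} shows.

\begin{corollary}\label{cor:added}
Assume \textbf{C}2, let $X$ and $Y=(Y_1,\dots,Y_q)$ each satisfy \textbf{C}1, and let $1\le r\le q$. If $Y_S$ is independent of $(X,Z)$ whenever $|S|\le r$, then
\[
\rho_g(W,Z)-\rho_g(X,Z)\le4\exp\Big\{-\frac{(r+1)^2}{2q+3}\Big\}.
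\]
\end{corollary}

\begin{remark}
Let $Y$ be uniform on $\{0,1\}^q$, let $Z$ be its parity, and let $X$ be conditionally independent of $Y$ given $Z$. Corollary~\ref{cor:added} applies with $r=q-1$, although $Y$ reduces the Bayes error to zero. Failure of the added-value test to reject should therefore not be read as evidence that $Y$ is useless for classification.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples give the sharpness claims of Theorems~\ref{thm:ceiling} and~\ref{thm:added}. In them, $\xi$ is a symmetric random sign independent of $Z$.

\begin{example}[Orthogonal sign patterns]\label{ex:hadamard}
Let $p_k=1/K$, let $m\ge K$ be a power of two, and let $u_1,\dots,u_K\in\{-1,1\}^m$ be distinct rows of a Hadamard matrix. Put $V=\xi u_k$ on $\{Z=L_k\}$. Each coordinate is a symmetric sign in every class, so $\kappa=0$. The GMD within a class is $\sqrt m$, and points of different classes are at distance $\sqrt{2m}$. Hence $\Delta/\bar\Delta=1/K+\sqrt2(1-1/K)$, which is equality in (\ref{ceiling}).
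\end{example}

\begin{example}[One active coordinate]\label{ex:simplex}
Let $p_1=p_*$. Let $V$ be uniform on the standard basis vectors of $\R^m$ in class $L_1$, and let $V=0$ in the other classes. Then $\kappa=1/m$ and
\[
\bar\Delta=p_*\sqrt2\,(1-1/m),\qquad \Delta=p_*^2\sqrt2\,(1-1/m)+2p_*(1-p_*),
\]
which is again equality in (\ref{ceiling}).
\end{example}

\begin{example}[Largest added value]\label{ex:added}
For $\rho_1=0$, Example~\ref{ex:hadamard} with $m=K=2$ gives equality in (\ref{pyth}). For $0<\rho_1<1$, put $\tau=T(\rho_1)$ and $(a,b)=(\tau,1)/\sqrt{\tau^2+1}$. Take three classes with probabilities $(1-\delta)/2$, $(1-\delta)/2$ and $\delta$. Let $Y=b\xi$, and let $X$ equal $a\xi$, $-a\xi$ and $M=a(\tau-1+2\delta)/(4\delta)$ in the three classes. For small $\delta$ we have $M\ge a$, so
\[
\bar\Delta(X)=(1-\delta)a,\qquad\Delta(X)=(1-\delta)^2a+2\delta(1-\delta)M.
\]
Since $T(\rho_g)=2\Delta/\bar\Delta-1$, this gives $\rho_g(X,Z)=\rho_1$. As $\delta\to0$,
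\[
\bar\Delta(W)\to1,\qquad\Delta(W)\to\frac{1+a+b}2+\frac{a(\tau-1)}2,
\]
and therefore $T(\rho_g(W,Z))\to a\tau+b=\sqrt{\tau^2+1}$.
\end{example}

Table~\ref{tab:values} evaluates the two bounds. The values $p_*=1/3$, $1/4$ and $1/10$ correspond to the three class designs simulated in \cite{HS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccccc}\hline\hline
$p_*$ & $1/2$ & $1/3$ & $1/4$ & $1/10$ & $\to0$\\
$\gamma(p_*)$ & .1716 & .2164 & .2370 & .2716 & .2929\\ \hline
$\rho_1$ & $0$ & $0.1$ & $0.3$ & $0.5$ & $0.7$\\
$A(\rho_1)$ & .1716 & .1246 & .0568 & .0195 & .0039\\ \hline\hline
\end{tabular}
\caption{The ceiling for pure interactions, and the largest added value of a group with zero CGC.}
\label{tab:values}
\end{table}

\section{Conclusions and Future work}\label{sec:conclusion}

We have found the largest CGC that interactions alone can produce, the order $\sqrt m$ beyond which the CGC stops responding to them, and the range of the added value of a group with zero CGC. These bounds give fixed reference points for interpreting group scores and added-value contrasts.

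Several questions are not settled here. For $\sqrt{m\log m}\ll r\ll m$, (\ref{large}) places $-(m/r^2)\log\Gamma(m,r)$ asymptotically between $1/2$ and $1$, and we do not know the correct constant. We have not determined the limiting behavior of $\Gamma(m,r)$ when $r/\sqrt m$ tends to a positive number, nor the best form of (\ref{ceiling}) when $\kappa>0$ and $1/\kappa$ is not an integer. It would also be useful to have the analogue of Theorem~\ref{thm:added} when both groups have positive CGC.

\section{Appendix}

We label the classes so that $p_1=p_*$. With $\nu(dt)=t^{-3/2}\,dt/(2\sqrt\pi)$ on $(0,\infty)$, we use the standard formulas
\begin{equation}\label{nu}
\|v\|=\int_0^\infty\big(1-e^{-t\|v\|^2}\big)\,\nu(dt),\qquad\nu\big([t_0,\infty)\big)=\frac1{\sqrt{\pi t_0}}.
\end{equation}

The first lemma bounds the distance between two classes by the distances within them. The idea is to split each coordinate distance at the branch point of a triangle, by means of the Gromov product of metric geometry.

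\begin{lemma}\label{lem:cross}
Let $U,U',B,B'$ be independent, with $U,U'$ distributed as $V$ given $Z=L_k$ and $B,B'$ as $V$ given $Z=L_l$. If $\phi$ is concave and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then
\[
(1-\kappa)\,\E\phi(\|U-B\|)\le\E\phi\Big(\frac{\|U-U'\|}{\sqrt2}\Big)+\E\phi\Big(\frac{\|B-B'\|}{\sqrt2}\Big).
\]
\end{lemma}

\begin{proof}
Let $D(x,y)=(\|x_j-y_j\|)_{j\le m}\in\R^m$, so that $\|D(x,y)\|=\|x-y\|$, and let
\[
G(x;y,z)=\tfrac12\{D(x,y)+D(x,z)-D(y,z)\}.
\]
By the triangle inequality, coordinatewise,
\[
0\le G(x;y,z)\le D(x,y),\qquad G(x;y,z)+G(z;y,x)=D(x,z).
\]
The last two summands have a nonnegative inner product, so $\|G(x;y,z)\|^2+\|G(z;y,x)\|^2\le\|x-z\|^2$. The mean of their norms is thus at most $\|x-z\|/\sqrt2$, and
\[
\phi(\|G(x;y,z)\|)+\phi(\|G(z;y,x)\|)\le2\phi(\|x-z\|/\sqrt2).
\]
Apply this to $(U,B,U')$ and to $(B,U,B')$. By exchangeability,
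\begin{equation}\label{step1}
\E\phi(\|G(U;B,U')\|)+\E\phi(\|G(B;U,B')\|)\le\E\phi\Big(\frac{\|U-U'\|}{\sqrt2}\Big)+\E\phi\Big(\frac{\|B-B'\|}{\sqrt2}\Big).
\end{equation}

Next fix $x\ne y$, write $D=D(x,y)$, and put $\psi_j(z)=\|x_j-z\|-\|y_j-z\|$. Then
\[
\E G_j(x;y,U')+\E G_j(y;x,B')=D_j+\tfrac12\{\E\psi_j(U_j')-\E\psi_j(B_j')\}.
\]
For real $a\le b$ we have $|a-z|-|b-z|=a-b+2\int_a^bI(z>s)\,ds$. Hence
\[
|\E\psi_j(U_j')-\E\psi_j(B_j')|\le2\kappa D_j
\]
when $d_j=1$. The same bound follows for every $d_j$ by averaging over projections, since $\|z\|=\sqrt{\pi/2}\,\E|\zeta^Tz|$ for a standard normal vector $\zeta$. Therefore, coordinatewise,
\begin{equation}\label{step2}
\E G(x;y,U')+\E G(y;x,B')\ge(1-\kappa)D.
\end{equation}
For any vector $G$ with $0\le G\le D$, concavity and the Cauchy--Schwarz inequality give
\[
\phi(\|G\|)\ge\frac{\phi(\|D\|)}{\|D\|}\,\|G\|\ge\frac{\phi(\|D\|)}{\|D\|^2}\,D^TG.
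\]
Combining this with (\ref{step2}),
\[
\E\phi(\|G(x;y,U')\|)+\E\phi(\|G(y;x,B')\|)\ge(1-\kappa)\,\phi(\|x-y\|),
\]
which also holds trivially for $x=y$. Integrate over $(x,y)=(U,B)$ and use (\ref{step1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ceiling}]
Let $\Delta_{kl}=\E\|U-B\|$. Lemma~\ref{lem:cross} with $\phi(t)=t$ gives $\Delta_{kl}\le(\Delta_k+\Delta_l)/\{\sqrt2(1-\kappa)\}$. Hence
\[
\Delta=\sum_kp_k^2\Delta_k+\sum_{k\ne l}p_kp_l\Delta_{kl}\le\sum_kp_k\Delta_k\Big\{p_k+\frac{\sqrt2\,(1-p_k)}{1-\kappa}\Big\}.
\]
The expression in braces decreases in $p_k$, so it is largest at $p_*$. As $\Delta>0$, we obtain $\bar\Delta>0$ and (\ref{ceiling}). The equality cases are Examples~\ref{ex:hadamard} and~\ref{ex:simplex}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stump}]
The CGC is invariant under orthogonal maps, so we may work in the given coordinates. The smallest error rate of a threshold rule is $(1-\kappa)/2$. If $\kappa=1$ there is nothing to prove. Otherwise (\ref{ceiling}) with $p_*=1/2$ rearranges to $1-\kappa\le\sqrt2(1-\rho)/(1+\rho)$.
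\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
We need a polynomial of degree at most $r$ that vanishes at $0$ and is close to $1$ on $\{1,\dots,m\}$. Such polynomials are classical \cite{KLS,BCWZ}. To obtain explicit constants we use discrete orthogonal polynomials, a device known from the study of multiple zeros \cite{Krasikov}.

The discrete Chebyshev polynomials $t_0,\dots,t_m$, with $\deg t_j=j$, are orthogonal for counting measure on $\{0,\dots,m\}$ and satisfy \cite[Section 2.8]{Szego}
\[
\sum_{n=0}^mt_j(n)^2=\frac{(m+j+1)!}{(2j+1)(m-j)!},\qquad|t_j(0)|=\frac{m!}{(m-j)!}.
\]
Their normalized versions $\pi_j$ therefore satisfy, for $j<m$,
\[
\pi_j(0)^2=w_j-w_{j+1},\qquad w_j=\frac{(m!)^2}{(m-j)!\,(m+j)!}=\prod_{i=1}^j\frac{1-x_i}{1+x_i},\qquad x_i=\frac{2i-1}{2m+1}.
\]
Here $w_0=1$ and $w_{r+1}=\omega$. The inequality $(1-x)/(1+x)\le e^{-2x}$ proves the estimate in (\ref{omega}).

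Let $R(n)=\sum_{j\le r}\pi_j(0)\pi_j(n)$. This is the orthogonal projection of $I(n=0)$ on the polynomials of degree at most $r$, and
\begin{equation}\label{R}
R(0)=\sum_{n=0}^mR(n)^2=1-\omega,\qquad\sum_{n=1}^mR(n)^2=\omega(1-\omega).
\end{equation}
Thus $f=1-R/R(0)$ satisfies $f(0)=0$ and $|f(n)-1|\le\varepsilon:=\sqrt{\omega/(1-\omega)}$ for $1\le n\le m$.

For $\beta\in\{0,1\}^m$, the function $f(\sum_j\beta_j)$ is a symmetric linear combination of the products $\prod_{j\in J}\beta_j$ with $1\le|J|\le r$. By inclusion--exclusion, $\prod_{j\in J}\beta_j=\sum_{\emptyset\ne S\subseteq J}(-1)^{|S|+1}\max_{j\in S}\beta_j$. So there are $c_1,\dots,c_r$ with
\[
\Big|\max_{j\le m}\beta_j-\sum_{1\le|S|\le r}c_{|S|}\max_{j\in S}\beta_j\Big|\le\varepsilon\max_{j\le m}\beta_j\qquad\text{for all }\beta\in\{0,1\}^m.
\]
Take the $\beta_j$ independent with $P(\beta_j=0)=e^{-t\|v_j\|^2}$, so that $\E\max_{j\in S}\beta_j=1-e^{-t\|v_S\|^2}$. Taking expectations and integrating against $\nu$ gives (\ref{expansion}).

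Applying (\ref{expansion}) to differences of independent copies, overall and within each class, gives
\begin{equation}\label{twosided}
\Big|\Delta(V)-\sum_Sc_{|S|}\Delta(V_S)\Big|\le\varepsilon\Delta(V),\qquad\Big|\bar\Delta(V)-\sum_Sc_{|S|}\bar\Delta(V_S)\Big|\le\varepsilon\bar\Delta(V).
\end{equation}
Note also that
\begin{equation}\label{eps}
\frac{1-\varepsilon}{1+\varepsilon}=1-\frac{2\sqrt\omega}{\sqrt\omega+\sqrt{1-\omega}}\ge1-2\sqrt\omega.
\end{equation}
For the last assertion we may assume that $\theta=1-2\sqrt\omega>0$. The sums in (\ref{twosided}) are the same for $V$ and $\tilde V$, so $\bar\Delta(V)\ge\theta\bar\Delta(\tilde V)$ and $\Delta(\tilde V)\ge\theta\Delta(V)$. Hence $1-\rho_g(V,Z)\ge\theta^2\{1-\rho_g(\tilde V,\tilde Z)\}$, and $\rho_g(V,Z)-\rho_g(\tilde V,\tilde Z)\le1-\theta^2\le4\sqrt\omega$. Exchanging the two pairs completes the proof.
\end{proof}

For the lower bounds, let $N$ denote the number of ones in a point of $\{0,1\}^b$. A distribution for $N$ is \emph{lifted} to $\{0,1\}^b$ by placing the ones uniformly at random. Under the lift, $i$ given coordinates all equal one with probability $\E\binom Ni/\binom bi$. Hence two distributions for $N$ that agree on polynomials of degree at most $a$ have lifts with the same marginals on every $a$ coordinates. The next construction adapts the interpolation at squares used for the OR function \cite{Spalek}. Odd squares allow us to control $\E\sqrt N$ without a logarithmic loss.

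\begin{lemma}\label{lem:construct}
Let $a\ge0$, $h\ge4$ and $b\ge1$ be integers, with $b\ge h(2a-1)^2$ if $a\ge1$. There are distributions $P,Q$ on $\{0,1\}^b$, invariant under permutations and with the same marginals on every $a$ coordinates, such that
\[
P(N=0)\ge\tfrac12,\qquad Q(N=0)=0,\qquad\E_P\sqrt N+\E_Q\big\{\sqrt N\,I(N\ge2)\big\}\le\eta:=\frac{\pi}{2\sqrt h}.
\]
\end{lemma}

\begin{proof}
For $a=0$, lift $N=0$ and $N=1$. For $a\ge1$, let $\ell_1,\dots,\ell_a$ be the Lagrange basis polynomials for the nodes $n_i=h(2i-1)^2$, $1\le i\le a$. Since $(2j-1)^2-(2i-1)^2=4(j-i)(j+i-1)$,
\[
|\ell_i(1)|\le|\ell_i(0)|=\frac{\{(2a-1)!!\}^2}{(2i-1)\,4^{a-1}(a-i)!\,(a+i-1)!}\le\frac{|\ell_1(0)|}{2i-1}.
\]
By Wallis' product, $|\ell_1(0)|=\prod_{j=2}^a(2j-1)^2/\{(2j-2)2j\}\le4/\pi$. With $\lambda_i=\ell_i(1)/n_i$, it follows that
\begin{equation}\label{lambda}
\sum_i|\lambda_i|\sqrt{n_i}\le\frac4{\pi\sqrt h}\sum_{i\ge1}\frac1{(2i-1)^2}=\eta,\qquad\sum_i|\lambda_i|\le\frac\eta2<\frac12.
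\end{equation}
If $f$ has degree at most $a$, interpolation of $\{f(n)-f(0)\}/n$ gives
\begin{equation}\label{interp}
f(1)-f(0)=\sum_i\lambda_i\{f(n_i)-f(0)\}.
\end{equation}
Let $\theta=(1+\sum_i\lambda_i^-)^{-1}$. Under $Q$, give $N$ mass $\theta$ at $1$ and mass $\theta\lambda_i^-$ at $n_i$. Under $P$, give it mass $\theta\lambda_i^+$ at $n_i$ and the remaining mass at $0$. By (\ref{interp}), $\E_Pf(N)=\E_Qf(N)$. By (\ref{lambda}), the lifts have the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Upper bounds.} The upper bound in (\ref{small}) is Theorem~\ref{thm:ceiling}. Under \textbf{C}3$(r)$ the two sums in (\ref{twosided}) are equal, so $(1-\varepsilon)\Delta(V)\le(1+\varepsilon)\bar\Delta(V)$. By (\ref{eps}), $\rho_g(V,Z)\le2\sqrt\omega$.

For each lower bound we choose distinct distributions $P,Q$ on $\{0,1\}^m$ with the same marginals on every $r$ coordinates. We let $V$ follow $Q$ in class $L_1$ and $P$ in all other classes, so that \textbf{C}1 and \textbf{C}3$(r)$ hold. With $\mu=P-Q$, expanding $\Delta-\bar\Delta$ and using (\ref{nu}) gives
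\begin{equation}\label{energy}
\gCov(V,Z)=p_*(1-p_*)\int J_t\,\nu(dt),\qquad J_t=\sum_{x,y}e^{-t\|x-y\|^2}\mu(x)\mu(y)\ge0.
\end{equation}
Note that $1-p_*\ge1/2$.

\emph{Lower bound in (\ref{small}).} We may assume $m\ge16r^2$, since otherwise the bound is negative. Apply Lemma~\ref{lem:construct} with $a=r$, $b=m$ and $h=\lfloor m/(4r^2)\rfloor\ge\max\{4,m/(5r^2)\}$. Then $4\eta\le2\pi\sqrt5\,r/\sqrt m\le15r/\sqrt m$.

In class $L_1$, let $V^0$ retain one uniformly chosen nonzero coordinate of $V$ and vanish elsewhere. In the other classes, let $V^0=0$. Then $(V^0,Z)$ is Example~\ref{ex:simplex}, so $\rho_g(V^0,Z)\ge\gamma(p_*)$ and $\Delta(V^0)\ge p_*$. Also $\E(\|V-V^0\|\mid Z)\le\eta$, so $\Delta$ and $\bar\Delta$ each change by at most $2\eta$ when $V$ is replaced by $V^0$. Therefore
\[
\rho_g(V^0,Z)-\rho_g(V,Z)=\frac{\bar\Delta(V)-\bar\Delta(V^0)+\{1-\rho_g(V,Z)\}\{\Delta(V^0)-\Delta(V)\}}{\Delta(V^0)}\le\frac{4\eta}{p_*}.
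\]

\emph{First lower bound in (\ref{large}).} The function $\chi(n)=I(n=0)-R(n)$ is orthogonal to all polynomials of degree at most $r$. By (\ref{R}), $\chi(0)=\sum_n\chi(n)^2=\omega$, so $\|\chi\|_1:=\sum_n|\chi(n)|\le\sqrt{(m+1)\omega}$. Let $P$ and $Q$ be the lifts of $2\chi^+/\|\chi\|_1$ and $2\chi^-/\|\chi\|_1$. Then $\mu(0)^2\ge4\omega/(m+1)$.

The matrix $(e^{-t\|x-y\|^2})$ on $\{0,1\}^m$ is the $m$th Kronecker power of a $2\times2$ matrix with eigenvalues $1\pm e^{-t}$. Its least eigenvalue $(1-e^{-t})^m$ is at least $1/2$ for $t\ge\log(2m)$, and for such $t$ we get $J_t\ge2\omega/(m+1)$. Since $\Delta(V)\le\sqrt m$, (\ref{nu}) and (\ref{energy}) give
\[
\rho_g(V,Z)\ge\frac{p_*\,\omega}{(m+1)\sqrt{\pi m\log(2m)}}\ge\frac{p_*\,\omega}{3m^2}.
\]

\emph{Second lower bound in (\ref{large}).} We combine copies of Lemma~\ref{lem:construct} by the usual parity construction. Let $s=\min\{m,\lceil32r^2/m\rceil\}$ and $b=\lfloor m/s\rfloor\ge m/(2s)$. Let $a\ge0$ be the largest integer allowed in the lemma for this $b$ and $h=4$, and call the resulting distributions $P_0,Q_0$. Maximality gives $4(2a+1)^2>b$, so $a+1>\sqrt b/4$. Then
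\begin{equation}\label{count}
s(a+1)>r.
\end{equation}
Indeed, this is clear if $s=m$, and otherwise $s(a+1)>\sqrt{ms/32}\ge r$.

Form $s$ segments of $b$ coordinates each, and set any remaining coordinates to zero. To sample from $P$, choose a uniformly random set of segments of even cardinality. Fill those segments from $Q_0$ and the others from $P_0$, independently. Define $Q$ in the same way with odd cardinality. Then
\[
\mu=2^{1-s}(P_0-Q_0)^{\otimes s}.
\]
By (\ref{count}), any $r$ coordinates include at most $a$ from some segment, so the corresponding marginal of $\mu$ vanishes.

For $t\ge2$ we have $\E_{P_0}e^{-tN}-\E_{Q_0}e^{-tN}\ge1/2-e^{-2}>1/3$. The Cauchy--Schwarz inequality for the Gaussian kernel, applied to $\mu$ and the point mass at $0$, yields
\[
J_t\ge\Big\{\sum_xe^{-t\|x\|^2}\mu(x)\Big\}^2\ge4\cdot36^{-s},\qquad t\ge2.
\]
Hence $\int J_t\,\nu(dt)\ge36^{-s}$. Each segment has expected norm at most $1+\eta<2$, so $\Delta(V)\le2\E\|V\|\le4s$. Using (\ref{energy}) and $s\le1+32r^2/m$, we obtain
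\[
\rho_g(V,Z)\ge\frac{p_*\,36^{-s}}{8s}\ge\frac{p_*\,72^{-s}}8\ge\frac{p_*}{576}\,e^{-137r^2/m}.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:added}]
Let $\E$ refer to two independent copies $(X,Y)$ and $(X',Y')$ drawn from the whole population, let $\E_k$ refer to two copies drawn from class $L_k$, and put $\bar\E=\sum_kp_k\E_k$. We first show that, for bounded real functions $f=f(X)$ and $g=g(Y)$, with $f'=f(X')$ and $g'=g(Y')$,
\begin{equation}\label{quartic}
\bar\E(f-f')^2(g-g')^2\le2\,\E(f-f')^2(g-g')^2.
\end{equation}
This is trivial if $g$ is almost surely constant, so assume $\E f=\E g=0$ and $\E g^2=1$. Since $Y$ is independent of $Z$, also $\E_kg=0$ and $\E_kg^2=1$. Expanding,
\begin{align*}
\E(f-f')^2(g-g')^2&=2\E f^2g^2+2\E f^2+4(\E fg)^2,\\
\E_k(f-f')^2(g-g')^2&=2\E_kf^2g^2+2\E_kf^2+4(\E_kfg)^2-4(\E_kf)(\E_kfg^2).
\end{align*}
The functions $1$ and $g$ are orthonormal in each class. Bessel's inequality for $f$ and for $fg$ gives
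\[
\E_kf^2+\E_kf^2g^2\ge(\E_kf)^2+2(\E_kfg)^2+(\E_kfg^2)^2\ge2(\E_kfg)^2-2(\E_kf)(\E_kfg^2).
\]
Hence $\E_k(f-f')^2(g-g')^2\le4\E_kf^2g^2+4\E_kf^2$, and averaging over $k$ proves (\ref{quartic}).

Now $1-e^{-t\|x-x'\|^2}$ is the mean of $\{f(x)-f(x')\}^2$ for the random function $f(x)=\cos(\zeta^Tx+\vartheta)$, where $\zeta\sim N(0,2tI)$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. Choosing $f$ and $g$ independently in this way shows that (\ref{quartic}) holds for the product $(1-e^{-t\|X-X'\|^2})(1-e^{-t\|Y-Y'\|^2})$. By (\ref{nu}), the integral of this product against $\nu$ is $\|X-X'\|+\|Y-Y'\|-\|W-W'\|$. Therefore
\[
\bar\Delta(X)+\bar\Delta(Y)-\bar\Delta(W)\le2\{\Delta(X)+\Delta(Y)-\Delta(W)\}.
\]
We have $2\Delta(X)-\bar\Delta(X)=\tau\bar\Delta(X)$ and $\Delta(Y)=\bar\Delta(Y)$. So, by the Cauchy--Schwarz and Jensen inequalities,
\[
2\Delta(W)-\bar\Delta(W)\le\tau\bar\Delta(X)+\bar\Delta(Y)\le\sqrt{\tau^2+1}\,\sqrt{\bar\Delta(X)^2+\bar\Delta(Y)^2}\le\sqrt{\tau^2+1}\;\bar\Delta(W).
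\]
Since $\bar\Delta(W)\ge\bar\Delta(X)>0$, this is (\ref{pyth}). Then (\ref{range}) follows from $\rho=1-2/\{T(\rho)+1\}$ and $\rho_g(W,Z)\ge0$.

Example~\ref{ex:added} comes arbitrarily close to the upper limit. In that example, $\rho_g((X,cY),Z)=\rho_g((X/c,Y),Z)$ is continuous in $c\ge1$ and tends to $\rho_g(Y,Z)=0$ as $c\to\infty$. Hence all intermediate values occur. Finally,
\[
A(\rho_1)=\frac2{(\tau+1)(\sqrt{\tau^2+1}+1)(\sqrt{\tau^2+1}+\tau)}.
\]
This decreases in $\tau\ge1$, equals $3-2\sqrt2$ at $\tau=1$, and is at most $2/(\tau+1)^3=(1-\rho_1)^3/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:added}]
Let $\tilde Y$ be a copy of $Y$ independent of $(X,Z)$, and put $\tilde W=(X,\tilde Y)$. Regard $W$ and $\tilde W$ as groups with $m=q+1$ members, one of which is $X$. Their subgroups of size at most $r$ have the same joint distributions with $Z$. By Theorem~\ref{thm:expansion} and (\ref{omega}), it suffices to show that $\rho_g(\tilde W,Z)\le\rho_g(X,Z)$.

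We argue as for Kosorok's noise inequality for distance covariance \cite{Kosorok}. By (\ref{nu}),
\[
\gCov(X,Z)=\int\big\{\bar\E e^{-t\|X-X'\|^2}-\E e^{-t\|X-X'\|^2}\big\}\,\nu(dt),
\]
and the integrand is nonnegative because the Gaussian kernel is positive definite. Passing from $X$ to $\tilde W$ multiplies the integrand by $\E e^{-t\|Y-Y'\|^2}\le1$. Thus $\gCov(\tilde W,Z)\le\gCov(X,Z)$, while $\Delta(\tilde W)\ge\Delta(X)$.
\end{proof}

\end{document}
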